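# A short proof of the mean and variance formulas for empirical bias estimation in local linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ruppert's empirical-bias bandwidth selector (EBBS) regresses local linear estimates on powers of the bandwidth. The main theorem about it gives the conditional mean and variance of the fitted coefficients. We give a short, self-contained proof. The setting is a fixed point, a univariate iid design, a bounded symmetric kernel with compact support, and bandwidths proportional to $n^{-\gamma}$, $0<\gamma<1$. Near the point, the design density is positive and continuous and the variance function is continuous. Both formulas come from one uniform approximation of the smoothing weights. The higher order bias expansion that Ruppert takes as a hypothesis is also proved, for sufficiently smooth regression functions and densities and with a corrected remainder. It is Taylor's formula for one function of the bandwidth, and none of its coefficients has to be calculated.

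**Key words and phrases.** Bias expansion, boundary point, equivalent kernel, heteroscedasticity, local regression, random design.

**Short title.** Empirical bias estimation.

## 1 Introduction

Consider pairs of real observations $(X_i,Y_i)$ that satisfy

$$Y_i=m(X_i)+\sigma(X_i)\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

and let $\widehat m(x;b)$ be the local linear estimate of $m(x)$ with bandwidth $b$. The EBBS method of Ruppert (1995) computes this estimate at several bandwidths and regresses the results on $1,b^2,\ldots,b^{t+1}$. Theorem 2 of that paper gives the mean and variance of the fitted coefficients, conditional on the design.

That theorem rests on two statements that are not proved there. One is Ruppert's Theorem 1, on the covariance of estimates with different bandwidths. The other is the hypothesis that, for some constants $bc_k$,

$$E\,\widehat m(x;b)=m(x)+bc_2b^2+bc_3b^3+bc_4b^4+O_P(b^5+\rho_n),\quad\text{with } bc_3=0 \text{ if } x \text{ is interior}. \tag{2}$$

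Ruppert quotes (2) from Huang (1995), with $\rho_n$ of order $n^{-1}b^{3/2}$.

The usual way to prove such statements involves two matrix calculations; see Ruppert and Wand (1994), Fan and Gijbels (1996), and Fan, Gijbels, Hu, and Huang (1996). For the covariance, one finds the limit of each factor in a sandwich formula. For the bias, one expands $m$ and every design moment, inverts the moment matrix as a series, and multiplies out. The odd terms are then eliminated by inspecting patterns of zeros in the matrices.

Here the random weights are replaced by a nonrandom kernel that still depends on the bandwidth, and this kernel is left unexpanded. The resulting proof has these features:

1. Its only probabilistic ingredient is an elementary bound for a local average.
2. No series is inverted or multiplied. The bias expansion is the Taylor expansion of one scalar function $B$.
3. The odd terms vanish at interior points because $B$ is even, which follows from the substitution $u\mapsto-u$.
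4. Each covariance is a single local average.
5. The same argument covers interior and boundary points and, given enough derivatives, every $t$.

Several ingredients are borrowed. The formula for the weights is in Fan (1992), and their limit is the equivalent kernel of Ruppert and Wand (1994) and Fan and Gijbels (1996, section 3.2.2). Our covariance proof is a compressed form of the equivalent kernel argument, and the final least squares step is Ruppert's. The main saving is in the bias. There the closest idea is that of Calonico, Cattaneo, and Farrell (2020), who express bias through expected design moments at fixed $n$. Deducing an expansion in even powers from a symmetry is classical in numerical extrapolation; see Gragg (1965). Regression across bandwidths has also been used for bias reduction by Cheng, Huang, Liu, and Peng (2018), and adapted to derivatives by Chang and Braun (2026).

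We prove Ruppert's conclusions under (2) with an arbitrary $\rho_n$, which includes his. We also prove (2) itself, with $\rho_n$ of order $n^{-1/2}b^{3/2}$, when $m$ has five continuous derivatives and the design density has three. Section 4 shows that the factor $n^{-1/2}$ cannot in general be replaced by $n^{-1}$, and that two derivatives of the density do not suffice for (2). It also shows that the variance formula needs the equivalent kernel at a boundary point.

## 2 The estimator

### 2.1 Assumptions

The following assumptions hold throughout. The $X_i$ are iid with density $f$. Given the design, the $\epsilon_i$ are uncorrelated with mean 0 and variance 1. The symbols $E$, Var, and Cov are conditional on the design. The kernel $K$ is a bounded symmetric probability density with compact support.

The point $x$ is fixed, $f(x)>0$, and $f$ and $\sigma^2$ are continuous near $x$. If "near $x$" refers to a two-sided neighborhood, $x$ is an *interior point*. We also allow a *boundary point*, where the neighborhood is one-sided and $f$ vanishes on an adjoining interval on the other side. In that case we redefine $K$ to be 0 on the side without data, which does not change the estimate at small bandwidths. Any product containing $K$ is taken to be 0 where $K$ vanishes.

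Let $\mu_k=\int u^kK(u)\,du$. The Cauchy–Schwarz inequality gives $\mu_0\mu_2-\mu_1^2>0$, and the equivalent kernel is

$$L(u)=K(u)\,\frac{\mu_2-\mu_1u}{\mu_0\mu_2-\mu_1^2}.$$

At an interior point $\mu_0=1$ and $\mu_1=0$, so $L=K$.

The bandwidths are

$$h_j=\alpha_jh,\quad j=1,\ldots,J,\qquad h=n^{-\gamma}, \tag{3}$$

where $\gamma\in(0,1)$ and $\alpha_1,\ldots,\alpha_J>0$ are fixed. In limit statements, $b$ stands for any of $h,h_1,\ldots,h_J$.

### 2.2 Estimating the regression function

For a function $\phi$ of $u$, define the local average

$$P_b\,\phi=\frac1{nb}\sum_{i=1}^n\phi\Big(\frac{X_i-x}{b}\Big),$$

and let $\widehat s_k=P_b\{u^kK(u)\}$. Solving the two normal equations of the local linear fit gives

$$\widehat m(x;b)=\frac1{nb}\sum_{i=1}^n\widehat W\Big(\frac{X_i-x}{b};b\Big)Y_i,\qquad \widehat W(u;b)=K(u)\,\frac{\widehat s_2-\widehat s_1u}{\widehat s_0\widehat s_2-\widehat s_1^{\,2}}. \tag{4}$$

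It is immediate from (4) that

$$P_b\widehat W=1,\qquad P_b(u\widehat W)=0. \tag{5}$$

We will see that the denominator in (4) is positive with probability tending to one. The definition of the estimate on the remaining designs therefore does not matter.

### 2.3 Estimating the bias coefficients

Fix $t\ge1$. Let $\boldsymbol A$ be the matrix with $j$th row $(1,\alpha_j^2,\ldots,\alpha_j^{t+1})$, and assume that it has full column rank, as least squares requires. Put

$$\boldsymbol D=\mathrm{diag}(1,h^2,\ldots,h^{t+1}),\qquad \boldsymbol C=(\boldsymbol A^T\boldsymbol A)^{-1}\boldsymbol A^T.$$

(The entry $n^{-\gamma}$ in Ruppert's $\boldsymbol D$ is a misprint, since the model has no linear term.) Let $\widehat{\boldsymbol m}$ be the vector of the $\widehat m(x;h_j)$. Its regression on $1,h_j^2,\ldots,h_j^{t+1}$ has design matrix $\boldsymbol{AD}$, so the fitted coefficients are

$$\widehat{\boldsymbol{bc}}=(\widehat{bc}_0,\widehat{bc}_2,\ldots,\widehat{bc}_{t+1})^T=\boldsymbol D^{-1}\boldsymbol C\,\widehat{\boldsymbol m}. \tag{6}$$

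Their target is $\boldsymbol{bc}=(m(x),bc_2,\ldots,bc_{t+1})^T$.

## 3 Asymptotic Theory of the Bias Coefficients

Write $\delta=(nh)^{-1/2}$, which tends to 0, and let $\|\cdot\|$ be the supremum norm in $u$.

**Lemma 1** *Let $\phi_n$ be nonrandom, uniformly bounded functions and let $\widehat\phi_n$ be random functions, all vanishing outside a fixed bounded interval $I$. Then*

$$P_b\,\widehat\phi_n=\int\phi_n(u)f(x+bu)\,du+O_P(\delta)+O_P(1)\,\|\widehat\phi_n-\phi_n\|.$$

*Proof.* The integral is the unconditional mean of $P_b\phi_n$. The unconditional variance is at most $(nb)^{-1}\int\phi_n^2(u)f(x+bu)\,du=O(\delta^2)$, so Chebyshev's inequality applies. Finally, $|P_b\widehat\phi_n-P_b\phi_n|\le\|\widehat\phi_n-\phi_n\|\,P_b1_I$, and $P_b1_I\ge0$ has bounded mean. ∎

Let $W(u;b)$ be the nonrandom kernel obtained from $\widehat W(u;b)$ on replacing each $\widehat s_k$ by

$$s_k(b)=\int u^kK(u)f(x+bu)\,du.$$

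Lemma 1 gives $\widehat s_k=s_k(b)+O_P(\delta)$, and $s_k(b)\to f(x)\mu_k$ by continuity. At these limits the denominator in (4) is positive, so nearby the coefficients of $K(u)$ and $uK(u)$ are smooth functions of the three moments. Hence the estimate exists with probability tending to one, and

$$\|\widehat W(\cdot;b)-W(\cdot;b)\|=O_P(\delta),\qquad \|W(\cdot;b)-L/f(x)\|\to0. \tag{7}$$

Both the bias and the covariance follow from (7). We take the bias first.

**Proposition 1** *Suppose that $m''$ and $f$ have $r\ge1$ continuous derivatives near $x$. Then there are constants $bc_k$, depending only on $m$, $f$, $K$, and $x$, such that*

$$E\,\widehat m(x;b)=m(x)+\sum_{k=2}^{r+1}bc_k\,b^k+O_P(b^{r+2}+n^{-1/2}b^{3/2}). \tag{8}$$

*At an interior point, $bc_k=0$ for odd $k$.*

*Proof.* Write $m(x+z)=m(x)+m'(x)z+z^2g(z)$, where $g(z)=\int_0^1(1-v)m''(x+vz)\,dv$ has $r$ continuous derivatives. By (5), and then by Lemma 1 and (7),

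$$E\,\widehat m(x;b)-m(x)=b^2P_b\{\widehat W(u;b)\,u^2g(bu)\}=b^2\{B(b)+O_P(\delta)\}, \tag{9}$$

where

$$B(b)=\int W(u;b)\,u^2g(bu)f(x+bu)\,du.$$

Now regard $b$ as a real variable near 0, with $b\ge0$ at a boundary point. It enters $B$ and the $s_k$ only through $g(bu)$ and $f(x+bu)$, with $u$ bounded, and the denominator of $W$ stays away from 0. Differentiating under the integral signs shows that $B$ has $r$ continuous derivatives. Taylor's formula for $B$ turns (9) into (8), with $bc_k=B^{(k-2)}(0)/(k-2)!$.

At an interior point, the substitution $u\mapsto-u$ gives $s_k(-b)=(-1)^ks_k(b)$, so $W(-u;-b)=W(u;b)$. The same substitution then gives $B(-b)=B(b)$, so the odd derivatives of $B$ vanish at 0. ∎

The case $r=3$ is (2), with $\rho_n=n^{-1/2}h^{3/2}$. For the covariance, let $\boldsymbol S$ have entries

$$S_{jk}=\frac1{\alpha_j\alpha_k}\int L\Big(\frac u{\alpha_j}\Big)L\Big(\frac u{\alpha_k}\Big)\,du.$$

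At an interior point this is Ruppert's matrix, since $L=K$.

**Theorem 1** *Under the assumptions of section 2.1, $nh\,\mathrm{Var}(\widehat{\boldsymbol m})\to\sigma^2(x)\boldsymbol S/f(x)$ in probability.*

*Proof.* Since the errors are uncorrelated, (4) gives

$$nh\,\mathrm{Cov}\{\widehat m(x;h_j),\widehat m(x;h_k)\}=\frac1{\alpha_j\alpha_k}P_h\Big\{\sigma^2(x+hu)\,\widehat W\Big(\frac u{\alpha_j};h_j\Big)\widehat W\Big(\frac u{\alpha_k};h_k\Big)\Big\}.$$

By (7), the function in braces converges uniformly, in probability, to $\sigma^2(x)L(u/\alpha_j)L(u/\alpha_k)/f^2(x)$. Apply Lemma 1 with this limit as $\phi_n$, and use the continuity of $f$. ∎

We can now prove the main result. Ruppert's Theorem 2 consists of part (a) and of part (b) with $\rho_n=n^{-1}h^{3/2}$. Part (c) dispenses with the hypothesis (2).

**Theorem 2** *Make the assumptions of section 2.1, and let $\widehat{\boldsymbol{bc}}$ be the estimator (6), with $\boldsymbol A$ of full column rank.*

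*(a) With $\boldsymbol V=(\boldsymbol A^T\boldsymbol A)^{-1}(\boldsymbol A^T\boldsymbol{SA})(\boldsymbol A^T\boldsymbol A)^{-1}$,*

$$\mathrm{Var}(\widehat{\boldsymbol{bc}})=\frac{1}{n^{1-\gamma}f(x)}\,\boldsymbol D^{-1}\{\sigma^2(x)\boldsymbol V+o_P(1)\}\boldsymbol D^{-1}. \tag{10}$$

*(b) Let $t=1$, $2$, or $3$, and suppose that (2) holds at $h_1,\ldots,h_J$ for some sequence $\rho_n\ge0$. Then*

$$E(\widehat{\boldsymbol{bc}})=\boldsymbol{bc}+\boldsymbol D^{-1}R_n,\qquad R_n=O_P(h^{t+2}+\rho_n). \tag{11}$$

*At an interior point with $t=1$, the bound improves to $R_n=O_P(h^4+\rho_n)$.*

*(c) Let $t\ge1$ be arbitrary and, instead of (2), suppose that $m''$ and $f$ have $t$ continuous derivatives near $x$. Then (11) holds with the constants of Proposition 1 and $\rho_n=n^{-1/2}h^{3/2}$. If $t$ is odd, $x$ is interior, and $m''$ and $f$ have $t+1$ continuous derivatives, then $h^{t+2}$ can be replaced by $h^{t+3}$.*

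*Proof.* By (6), $\boldsymbol D\,\widehat{\boldsymbol{bc}}=\boldsymbol C\widehat{\boldsymbol m}$, and $\boldsymbol C$ does not depend on $n$. Since $\boldsymbol V=\boldsymbol{CSC}^T$, Theorem 1 gives (a).

Put $\boldsymbol e=E(\widehat{\boldsymbol m})-\boldsymbol{AD}\,\boldsymbol{bc}$. Since $\boldsymbol{CA}$ is the identity, $R_n=\boldsymbol{Ce}$. The $j$th entry of $\boldsymbol e$ is what remains of the bias expansion at $h_j$ after the term of degree $t+1$. For (b), the expansion (2) shows that this is $O_P(h^{t+2}+\rho_n)$, and that it is $O_P(h^4+\rho_n)$ when $t=1$ and $bc_3=0$. For (c), use (8) with $r=t$. For the last assertion, use (8) with $r=t+1$ and $bc_{t+2}=0$. ∎

## 4 Examples

The proof is now complete. The examples below explain where our statements differ from Ruppert's. In each of them $x=0$, $m(z)=z^2$, $b=h$, and $K$ is the uniform density on $[-1,1]$.

### 4.1 The random part of the bias

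Let the design be uniform on $[-1,1]$. Lemma 1 shows that $\widehat s_1$ and $\widehat s_3$ are $O_P(\delta)$, so by (4)

$$E\,\widehat m(0;h)=h^2\,\frac{\widehat s_2^{\,2}-\widehat s_1\widehat s_3}{\widehat s_0\widehat s_2-\widehat s_1^{\,2}}=h^2\Big\{\frac{\widehat s_2}{\widehat s_0}+O_P(\delta^2)\Big\}.$$

The ratio $\widehat s_2/\widehat s_0$ is the average of $(X_i/h)^2$ over the $N$ observations in $[-h,h]$. Given $N$, these terms are iid with mean $1/3$ and variance $4/45$. Also $N/(nh)\to1$ in probability. By the central limit theorem,

$$\frac{E\,\widehat m(0;h)-h^2/3}{n^{-1/2}h^{3/2}}\to \mathrm N(0,4/45)\quad\text{in distribution}.$$

If $\gamma>1/7$, then $h^5+n^{-1}h^{3/2}=o(n^{-1/2}h^{3/2})$. The limit is nondegenerate, so no constants satisfy (2) with $\rho_n=n^{-1}h^{3/2}$. If $\gamma\le1/7$, both choices of $\rho_n$ are $O(h^5)$, and the two versions of (2) coincide.

### 4.2 A design density with two derivatives

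Let $f(z)$ be proportional to $1+|z|^{5/2}$ on $[-1,1]$. This density is twice continuously differentiable near 0. Its odd moments $s_k(h)$ vanish, so

$$B(h)=\frac{s_2(h)}{s_0(h)}=\frac{1/3+(2/11)h^{5/2}}{1+(2/7)h^{5/2}}=\frac13+\frac{20}{231}h^{5/2}+O(h^5).$$

For $\gamma<1/6$, (9) gives $E\,\widehat m(0;h)=h^2/3+\{20/231+o_P(1)\}h^{9/2}$. Thus (2) fails with either choice of $\rho_n$. Two derivatives of $f$ are nevertheless enough for $t=1$ and $t=2$, including the interior improvement, by Theorem 2(c).

### 4.3 A boundary point

Let the design be uniform on $[0,1]$. Then $L(u)=4-6u$ on $[0,1]$, so $\int L^2=4$. The square of the original kernel has integral $1/2$. At a boundary point, therefore, $\boldsymbol S$ must be formed from $L$ and not from $K$.

## 5 Further Topics

### 5.1 Relative error in the variance formula

Ruppert writes the error in (10) as a factor $1+o_P(1)$. When $\sigma^2(x)>0$, this form follows from (10) for every entry at which $\boldsymbol V$ is nonzero. It also holds uniformly for the variances of all nonzero linear combinations of the coefficients, because $\boldsymbol V$ is positive definite.

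To see this, let $\boldsymbol\theta\ne0$ and $\boldsymbol c=\boldsymbol C^T\boldsymbol\theta$. Then

$$\boldsymbol\theta^T\boldsymbol V\boldsymbol\theta=\int\Big\{\sum_j\frac{c_j}{\alpha_j}L\Big(\frac u{\alpha_j}\Big)\Big\}^2du.$$

The vector $\boldsymbol c$ is nonzero and lies in the column space of $\boldsymbol A$, so equal $\alpha_j$ have equal $c_j$. Among the terms with $c_j\neq0$, those with the largest $\alpha_j$ therefore add up to a nonzero multiple of a dilate of $L$. Its essential support reaches farther from 0 than those of the other terms, so the integral is positive.

### 5.2 Choosing the exponent

The remainder $n^{-1/2}h^{3/2}$ in Theorem 2(c) equals $h^2\delta$. When $\sigma^2(x)>0$, each component of $\boldsymbol D\,\widehat{\boldsymbol{bc}}$ has standard deviation of exact order $\delta$, so this remainder is negligible in the mean square error. Balancing $h^{t+2}$ against $\delta$ gives $\gamma=1/(2t+5)$, with $t$ replaced by $t+1$ when the interior improvement applies. For $t\le2$, and for $t=3$ without the improvement, these are Ruppert's values. The corrected remainder thus leaves his recommendations unchanged.

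## 6 Conclusions

The mean and variance of the EBBS coefficients in univariate local linear regression follow from the approximation (7). Its limit at bandwidth zero gives the covariance. When $m$ and $f$ are smooth, keeping the bandwidth in the approximating kernel gives a smooth function $B$, even at interior points, whose Taylor coefficients are the bias coefficients. Their explicit values, which account for most of the work in the usual derivation, are never needed.

## References

Calonico, S., Cattaneo, M.D., and Farrell, M.H. (2020), "Coverage error optimal confidence intervals for local polynomial regression," arXiv:1808.01398, version of May 2020.

Chang, F. and Braun, W.J. (2026), "Bias reduction for local polynomial derivative estimation," arXiv:2608.13672.

Cheng, M.-Y., Huang, T., Liu, P., and Peng, H. (2018), "Bias reduction for nonparametric and semiparametric regression models," *Statistica Sinica*, 28, 2749–2770.

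Fan, J. (1992), "Design-adaptive nonparametric regression," *Journal of the American Statistical Association*, 87, 998–1004.

Fan, J. and Gijbels, I. (1996), *Local Polynomial Modelling and Its Applications*, London: Chapman & Hall.

Fan, J., Gijbels, I., Hu, T.-C., and Huang, L.-S. (1996), "A study of variable bandwidth selection for local polynomial regression," *Statistica Sinica*, 6, 113–127.

Gragg, W.B. (1965), "On extrapolation algorithms for ordinary initial value problems," *SIAM Journal on Numerical Analysis*, 2, 384–403.

Huang, L.-S. (1995), *On Nonparametric Estimation and Goodness-of-fit*, Ph.D. thesis, University of North Carolina at Chapel Hill. Cited as reported by Ruppert (1995).

Ruppert, D. (1995), "Empirical-bias bandwidths for local polynomial nonparametric regression and density estimation," manuscript dated November 8, Cornell University. All numbering and corrections above refer to this manuscript. A later version appeared in *Journal of the American Statistical Association*, 92 (1997), 1049–1062.

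Ruppert, D. and Wand, M.P. (1994), "Multivariate locally weighted least squares regression," *The Annals of Statistics*, 22, 1346–1370.
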